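# One Contracting Gauss-Newton Iteration per Sample Locally Stabilizes Long-Horizon MPC without Shifting, but Two Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nominal model predictive control that performs one iteration of multiple shooting, single shooting or differential dynamic programming per sample, starting from the unshifted previous iterate. Let $\kappa$ be the long-horizon limit of the common offline contraction rate of these methods. For time-invariant problems with a controllable turnpike steady state and a uniformly positive definite reduced Hessian approximation, we prove that on all sufficiently long horizons the closed loop is locally exponentially stable if $\kappa<1$ and unstable if $\kappa>1$. No condition on the sampling time is needed. For linear dynamics with convex constraints and a uniform contraction condition, stability is semiglobal. The result is specific to a single iteration: for every $m\ge2$, there are problems with arbitrarily small $\kappa$ that are unstable with $m$ iterations per sample on all sufficiently long horizons.

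## I. Introduction

Model predictive control (MPC) computes the input for a measured state $\xi$ from the optimal control problem

$$
\begin{aligned}
\min_{w}\quad & V_N(w)=\sum_{i=0}^{N-1} l(x_i,u_i)+l_f(x_N)\\
\text{s.t.}\quad & x_0=\xi,\qquad x_{i+1}=f(x_i,u_i),\quad i=0,\dots,N-1,
\end{aligned}\tag{1}
$$

where $w_i=(x_i,u_i)\in\mathbb R^{n_x+n_u}$. We call $w=(w_0,\dots,w_{N-1},x_N)$ a *plan*.

In fast applications, (1) is not solved to convergence. The real-time iteration [2] performs one step of multiple shooting (MS) per sample, and differential dynamic programming (DDP) is used in a similar way [3]. With a Generalized Gauss-Newton (GGN) Hessian, MS, DDP and single shooting (SS) share one local linear rate, which Baumgärtner, Messerer and Diehl [1] characterized by two matrix inequalities. At an equilibrium this rate is generally nonzero if the setpoint is unreachable, the cost is economic, or the Hessian is regularized.

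The rate describes the optimizer for fixed $\xi$. In closed loop, optimization errors move the plant, and the moving plant creates new optimization errors. The usual remedy is to make the optimizer fast relative to the plant, by sampling faster or iterating more. We ask whether contraction alone is enough.

### A. Contribution & Outline

We consider the nominal closed loop without shifting and prove three results.

1. **The threshold is the offline threshold** (Theorem 1). Under turnpike, controllability and definiteness assumptions, we determine the limit of the local closed-loop rate as $N\to\infty$. With one iteration per sample, it is below one exactly when the limiting offline rate is.
2. **Stability extends to large errors and constraints** (Theorem 2). For stabilizable linear dynamics, convex constraints with the origin in their interior, and a fixed Hessian approximation that satisfies the matrix inequalities everywhere, one iteration gives semiglobal exponential stability on long horizons.
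3. **More computation can destroy stability** (Theorem 3). For each $m\ge2$, the closed loop with $m$ iterations per sample can be unstable, however small the rate. The same holds for one iteration if the old plan is first re-simulated from the new state.

The positive results rest on one observation: a single iteration inherits Bellman's principle from its subproblem.

Section II defines the closed loop and Section III contains the analysis. Section IV discusses consequences and limitations, and Section V works out an example.

### B. Related Work

The real-time iteration with initial value embedding is due to Diehl, Bock and Schlöder [2]. Nominal stability was studied with shifting in [4] and without it in [5], under smallness conditions on the optimization error and its propagation.

The closest results are those of Zanelli, Tran-Dinh and Diehl [6], who prove stability for sufficiently short sampling times, and of Liao-McPherson et al. [7], [8], who prove it for sufficiently many iterations; see also [9]. These analyses apply to broad classes of optimizers and bound the coupling between plant and optimizer. We use the stagewise structure instead and need no such bound. Theorem 3 shows that contraction alone cannot replace their conditions when $m\ge2$.

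Suboptimal MPC [10] obtains stability from a feasible shifted plan, terminal conditions and a cost decrease. None of these is imposed here. Na and Anitescu [11] analyze one exact Newton step per shifted window on long horizons.

We take the first-order agreement of the three methods from [1] and the matrix inequalities from [1], [12]. Turnpike properties and decay estimates along the horizon are established tools [13], [14], as is the Wiener-Hopf factorization in Section III-D.

## II. Optimal Control Problem and Real-Time Methods

Let $f,l,l_f$ be smooth. The Hessian approximation $M_N(w)$ is symmetric and block diagonal. Its stage blocks are a fixed smooth function of $w_i$, and its last block is a fixed smooth function of $x_N$. For convex costs, the GGN choice is $M_N=\nabla^2V_N$.

Given a plan $\bar w$ and a state $\xi$, each method forms the quadratic program (QP)

$$
\begin{aligned}
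\min_w\quad&\nabla V_N(\bar w)^\top(w-\bar w)+\tfrac12(w-\bar w)^\top M_N(\bar w)(w-\bar w)\\
\text{s.t.}\quad&x_0=\xi,\qquad x_{i+1}=f(\bar w_i)+f'(\bar w_i)(w_i-\bar w_i).
\end{aligned}\tag{2}
$$

A Riccati recursion produces affine feedback laws, and a forward sweep starts at $x_0=\xi$. MS applies the laws to the linearized dynamics, and DDP applies them to $f$. SS takes the controls of MS and simulates $f$. We write $\Pi(\bar w;\xi)$ for the result.

At time $k$ the plant is in state $x_0^k$ and receives the input $u_0^k$. The closed loop of plant and optimizer is therefore

$$
w^{k+1}=\Pi\big(w^k;f(w_0^k)\big).\tag{3}
$$

The old plan is neither shifted nor re-simulated. Stability always refers to the whole plan, which includes the plant state.

A KKT point of (1) with $x_1=x_0$ is an equilibrium of (3). At such a point, let $\mathcal W_N$ be the space of trajectories of the linearized dynamics, and let $T_N\subset\mathcal W_N$ be the subspace with $x_0=0$. Write the Hessian of the Lagrangian as $M_N+E_N$. The offline rate $\kappa_N$ of [1] is the smallest number with

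$$
-\kappa_N\,v^\top M_Nv\le v^\top E_Nv\le\kappa_N\,v^\top M_Nv\qquad\text{for all }v\in T_N.\tag{4}
$$

**Assumption 1.** For each $N$ we are given a KKT point $(w^*,\lambda^*)$ with $x_1^*=x_0^*$. Its entries are bounded uniformly in $N$, and the following hold.

- (i) *Turnpike.* There is a steady state $w_s$ with multiplier $\lambda_s$ such that, for each $\varepsilon>0$ and some $n_\varepsilon\ge1$ independent of $N$, we have $|w_i^*-w_s|+|\lambda_{i+1}^*-\lambda_s|\le\varepsilon$ for $0\le i\le N-n_\varepsilon$.
- (ii) *Controllability.* The pair $(A,B)=f'(w_s)$ is controllable.
- (iii) *Definiteness.* We have $v^\top M_Nv\ge c|v|^2$ on $T_N$, with $c>0$ independent of $N$.

The plan may leave the steady state near the end of the horizon, and $l_f$ need not be a Lyapunov function. If $(w_s,\lambda_s)$ is a KKT point of the steady-state problem and $\nabla l_f(x_s)=\lambda_s$, the constant plan satisfies (i).

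Throughout, $|\cdot|$ is the Euclidean norm, and $C,c>0$ are constants independent of $N$ that may change from line to line.

## III. Stability Analysis

### A. The Mechanism

The idea is simplest on an infinite horizon. Let $D$ delete the first stage of a plan, and let $\|w\|^2=\sum_iw_i^\top Mw_i$ with $M\succ0$. The tail of a solution of (2) solves the tail of (2), so

$$
v=\Pi(w;\xi)\quad\Longrightarrow\quad Dv=\Pi\big(Dw;x_1(v)\big).\tag{5}
$$

DDP also satisfies (5), because its feedback law at stage $i$ depends only on the stages from $i$ onward.

**Proposition 1.** Let $\mathcal D$ be a set of infinite square-summable trajectories of $f$ with $D\mathcal D\subset\mathcal D$. Suppose that $\Pi(w;\xi)\in\mathcal D$ starts at $\xi$ whenever $w\in\mathcal D$ and $\xi$ is the initial state of an element of $\mathcal D$. Assume (5), and assume that for some $\kappa<1$,

$$\|\Pi(w;\xi)-\Pi(w';\xi)\|\le\kappa\|w-w'\|\qquad\text{whenever }x_0(w)=x_0(w').$$

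Then every solution of (3) in $\mathcal D$ tends to zero, and the plant trajectory is square summable.

*Proof.* By (3) and (5),

$$w^{k+2}-Dw^{k+1}=\Pi(w^{k+1};x_1^{k+1})-\Pi(Dw^k;x_1^{k+1}).$$

Both $w^{k+1}$ and $Dw^k$ start at $x_1^k$. Hence $Y_k=\|w^{k+1}-Dw^k\|$ satisfies $Y_{k+1}\le\kappa Y_k$.

Let $\hat w^k$ consist of the $k$ stages already applied, followed by $w^k$. Then $\|\hat w^{k+1}-\hat w^k\|=Y_k$, so $\hat w^k$ converges in norm. Its limit is the plant trajectory, and $w^k=D^k\hat w^k\to0$. ∎

The disagreement between consecutive plans thus contracts with no forcing term from the plant. On a finite horizon, $D$ shortens the plan and an error appears at its end. The next two subsections deal with this error.

### B. The Exact Local Threshold

Let Assumption 1 hold. Define $\Phi:\mathbb R^{n_x}\to\mathcal W_N$ and $J:\mathcal W_N\to T_N$ by $x_0(\Phi\xi)=\xi$ and

$$y^\top M_N\Phi\xi=0,\qquad y^\top M_NJw=-y^\top E_Nw\qquad\text{for all }y\in T_N.$$

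The restriction $J_0=J|_{T_N}$ is self-adjoint in the inner product given by $M_N$, and its norm is $\kappa_N$. Let $X_1w=x_1(w)$. For complex $s$ with $|s|\kappa_N<1$, put

$$
W_N(s)=\Phi+s(I-sJ_0)^{-1}J\Phi,\qquad\Gamma_N(s)=X_1W_N(s).\tag{6}
$$

The trajectory $w=W_N(s)\xi$ starts at $\xi$ and satisfies $y^\top(M_N+sE_N)w=0$ for all $y\in T_N$. So $\Gamma_N(s)$ is the closed-loop matrix of linear MPC with the complex weight $M_N+sE_N$.

**Lemma 1.** For all three methods, the Jacobian of (3) at $w^*$ maps into $\mathcal W_N$. In the coordinates $w=\Phi x+v$, $v\in T_N$, its restriction to $\mathcal W_N$ is

$$\mathcal A_N=\begin{bmatrix}X_1\Phi&X_1\\J\Phi&J_0\end{bmatrix}.$$

For $|s|\kappa_N<1$,

$$
\det(I-s\mathcal A_N)=\det(I-sJ_0)\,\det\big(I-s\Gamma_N(s)\big).\tag{7}
$$

*Proof.* Differentiate the KKT conditions of (2) at $w^*$. A variation $(\delta\bar w,\delta\xi)$ produces the $\delta w\in\mathcal W_N$ that starts at $\delta\xi$ and satisfies $y^\top(M_N\delta w+E_N\delta\bar w)=0$ for all $y\in T_N$. For $\delta\bar w\in\mathcal W_N$, this reads

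$$
\delta w=\Phi\,\delta\xi+J\,\delta\bar w.\tag{8}
$$

The MS iterate violates the nonlinear dynamics only to second order. As in [1], the sweeps of SS and DDP therefore have the same derivative. In closed loop $\delta\xi=X_1\delta\bar w$, which gives $\mathcal A_N$. A Schur complement gives (7). ∎

Let $M$ and $E$ be the stage blocks at $(w_s,\lambda_s)$. Let $T_\infty$ be the space of infinite square-summable trajectories of $(A,B)$ with $x_0=0$, and define $\kappa_\infty$ by (4) on $T_\infty$ with these blocks.

By controllability, a defect in the initial condition or in one step of the dynamics can be removed by a correction of proportional size on the next $n_x$ stages. For small $\varepsilon$, this also holds uniformly for the linearization along $w^*$ before stage $N-n_\varepsilon$. Superposing such corrections gives three facts.

- **(T1)** Finitely supported elements are dense in $T_\infty$.
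- **(T2)** A fixed finitely supported $y\in T_\infty$, delayed by any number of stages, is within $O(\varepsilon)$ of an element of $T_N$ whose support is at most $n_x$ stages longer, provided that this support ends before $N-n_\varepsilon$.
- **(T3)** Any $y\in T_N$ that vanishes after stage $N-n_\varepsilon$ is within $C\varepsilon|y|$ of $T_\infty$.

Likewise, for large $N$ each $\xi$ starts a trajectory in $\mathcal W_N$ of norm at most $C|\xi|$. Together with Assumption 1(iii), this bounds $\Phi$, $J$ and $\mathcal A_N$ uniformly.

**Lemma 2.** Suppose that $\kappa_N\to\kappa$. Then $\kappa_\infty\le\kappa$. If $|s|\kappa<1$, each $\xi$ starts a unique square-summable trajectory $w$ of $(A,B)$ with

$$
\sum_{i\ge0}y_i^\top(M+sE)w_i=0\qquad\text{for all }y\in T_\infty.\tag{9}
$$

Write $x_1(w)=\Gamma(s)\xi$. Then $\Gamma_N\to\Gamma$ locally uniformly on $\{|s|\kappa<1\}$, and every $\Gamma(s)$ has spectral radius less than one.

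*Proof.* By (T1) and (T2), Assumption 1(iii) and (4) pass to $T_\infty$. In particular, $\kappa_\infty\le\kappa$.

The difference $d$ of two solutions of (9) lies in the complexification of $T_\infty$. Testing with its complex conjugate gives

$$0=\Big|\sum_id_i^{\mathsf H}(M+sE)d_i\Big|\ge(1-|s|\kappa)\,c\,|d|^2,$$

which proves uniqueness.

By (6), $W_N(s)\xi$ is bounded in norm, locally uniformly in $s$. Each stagewise limit point is thus a square-summable trajectory of $(A,B)$. It satisfies (9) by (T1) and (T2). This proves existence and pointwise convergence. Vitali's theorem makes the convergence locally uniform.

Prepending a zero stage maps $T_\infty$ into itself, so $Dw$ satisfies (9) whenever $w$ does. Uniqueness then gives $x_i=\Gamma(s)^i\xi$ for all $i$. This sequence is square summable for every $\xi$, which proves the last claim. ∎

**Theorem 1.** Let Assumption 1 hold, and let $\rho_N$ be the spectral radius of $\mathcal A_N$. Along any sequence of horizons with $\kappa_N\to\kappa$,

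$$
\rho_N\to\rho:=\max\Big(\{\kappa\}\cup\big\{|z|:\ |z|>\kappa,\ \det\big(zI-\Gamma(1/z)\big)=0\big\}\Big).\tag{10}
$$

If $\kappa<1$, then $\rho<1$. If $\kappa\ge1$, then $\rho=\kappa$.

Consequently, for MS, SS and DDP and all sufficiently large $N$, the equilibrium of (3) is locally exponentially stable if $\limsup\kappa_N<1$, and unstable if $\liminf\kappa_N>1$.

*Proof.* *Step 1: eigenvalues of modulus above $\kappa$.* By (7), Lemma 2 and Hurwitz's theorem, $\max(\kappa,\rho_N)\to\rho$. Every $z$ in (10) is an eigenvalue of $\Gamma(1/z)$, so $|z|<1$. For each $r>\kappa$, only finitely many have $|z|\ge r$, because $\det(I-s\Gamma(s))$ is analytic and equals one at zero. This proves the claims about $\rho$. It remains to show that $\liminf\rho_N\ge\kappa$.

*Step 2: $\liminf\rho_N\ge\kappa_\infty$.* Let $0<r<\kappa_\infty$. Choose a finitely supported $y\in T_\infty$ for which the ratio of the $E$-form to the $M$-form has modulus above $r$. By (T2), $T_N$ contains $cN$ approximate translates of $y$ with disjoint supports. The min-max principle shows that $J_0$ has at least $cN$ eigenvalues of modulus above $r$.

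The matrix $\mathcal A_N-\operatorname{diag}(0,J_0)$ has rank at most $2n_x$ and bounded norm. Hence, for each fixed integer $p$,

$$CN\rho_N^{2p}\ge\operatorname{tr}\mathcal A_N^{2p}\ge\operatorname{tr}J_0^{2p}-C_p\ge cNr^{2p}-C_p.$$

Let $N\to\infty$, then $p\to\infty$, then $r\to\kappa_\infty$.

*Step 3: the case $\kappa>\kappa_\infty$.* Suppose that $\rho_N\le r$ along a subsequence, where $\kappa_\infty<r<r'<r''<\kappa$. By (T3), the inequalities (4) hold with constant $r$ on a subspace of bounded codimension. So $J_0$ has only boundedly many eigenvalues of modulus above $r$. In the norm $(|x|^2+v^\top M_Nv)^{1/2}$, we can therefore write $\mathcal A_N=\mathcal B+U_1U_2$, where $\|\mathcal B\|\le r$ and $U_1,U_2$ have bounded norms and bounded inner dimension.

The function

$$h(s)=\det\big(I-sU_2(I-s\mathcal B)^{-1}U_1\big)=\frac{\det(I-s\mathcal A_N)}{\det(I-s\mathcal B)}$$

is uniformly bounded and free of zeros for $|s|\le1/r'$, and $h(0)=1$. Harnack's inequality for $\log(C/|h|)$ gives $|h|\ge c$ for $|s|\le1/r''$. The Woodbury formula and Cramer's rule now bound $(I-s\mathcal A_N)^{-1}$ on this disc. By Cauchy's estimate,

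$$
\|\mathcal A_N^p\|\le C(r'')^p\qquad\text{for all }p.\tag{11}
$$

Take unit eigenvectors $v_N$ of $J_0$ whose eigenvalues $\mu_N$ tend, along a further subsequence, to $\mu=\pm\kappa$. Any stagewise limit point $v$ lies in $T_\infty$ and satisfies $\sum_i y_i^\top(\mu M+E)v_i=0$ for all $y\in T_\infty$. Since $|\mu|>\kappa_\infty$, taking $y=v$ shows that $v=0$. Thus $X_1v_N\to0$ and $\mathcal A_Nv_N=\mu_Nv_N+o(1)$. It follows that $\liminf\|\mathcal A_N^p\|\ge\kappa^p$ for each $p$, which contradicts (11).

The last assertion follows by passing to convergent subsequences of the bounded sequence $\kappa_N$ and applying the principle of linearized stability. ∎

**Remark 1.** The numbers $z$ in (10) can be computed without reference to a horizon. They are the values with $\kappa<|z|<1$ for which

$$
zx=Ax+Bu,\qquad\Big(M+\frac Ez\Big)\begin{bmatrix}x\\u\end{bmatrix}+\begin{bmatrix}zA^\top-I\\zB^\top\end{bmatrix}\lambda=0\tag{12}
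$$

has a solution with $x\neq0$. Indeed, such a solution gives the trajectory $w_i=z^i(x,u)$, which satisfies (9) with multipliers $z^i\lambda$. Conversely, an eigenvector of $\Gamma(1/z)$ for the eigenvalue $z$ generates a trajectory of this form. Its multipliers are a fixed linear function of $n_x$ consecutive stages, by controllability, and so are also proportional to $z^i$.

### C. Constraints and Large Initial Errors

In this subsection, Assumption 1 is replaced by the following.

**Assumption 2.** The dynamics are $f(x,u)=Ax+Bu$ with $(A,B)$ stabilizable. Problems (1) and (2) include the constraints $w_i\in\mathcal Z$ for $i<N$, where $\mathcal Z$ is closed and convex with the origin in its interior. The costs have bounded Hessians, and their gradients vanish at zero. The Hessian approximation is constant, $M_n=\operatorname{diag}(M,\dots,M,P)\succ0$, and we put $\|w\|^2=w^\top M_nw$. There are $\kappa\in(0,1)$ and $n_0\ge1$ such that

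$$
\big|v^\top\nabla^2V_n(w)v-\|v\|^2\big|\le\kappa\|v\|^2\qquad\text{for all }n\ge n_0,\ v\in T_n\text{ and all }w.\tag{13}
$$

Here $\Pi$ is the solution map of the constrained QP. A trajectory is *admissible* if it satisfies the constraints. For a trajectory $w$ of length $n$, let $\operatorname{ext}w$ be its extension by $u_n=0$ and $x_{n+1}=Ax_n$.

Let $\Psi\xi$ be the trajectory from $\xi$ under a fixed stabilizing linear feedback, so that $\|\Psi\xi\|\le C|\xi|$. Fix $\delta_0>0$ such that $\Psi\xi$ is admissible and $(\xi,0)\in\mathcal Z$ whenever $|\xi|\le\delta_0$.

**Lemma 3.** Let $w$ be a trajectory of length $n$, and suppose that $v=\Pi(w;\xi)$ exists. Then (5) holds, and so do the following statements.

- (a) If $n\ge n_0$ and $w'$ is a trajectory with $x_0(w')=x_0(w)$, then $\|v-\Pi(w';\xi)\|\le\kappa\|w-w'\|$.
- (b) If $n\ge n_0$ and $\|v\|\le R'$, then $\|v\|\le\kappa\|w\|+C_{R'}\big(|\xi|+|x_0(w)|\big)$.
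- (c) If $|x_n(v)|\le\delta_0$, then $\|\Pi(\operatorname{ext}w;\xi)-\operatorname{ext}v\|\le C\big(|x_n(w)|+|x_n(v)|\big)$.

*Proof.* The QP objective $Q$ and the set $\mathcal Z$ act stagewise, which gives (5). For each admissible $\tilde v$ starting at $\xi$, optimality gives $\nabla Q(v)^\top(\tilde v-v)\ge0$, and hence

$$
\|\tilde v-v\|^2\le\nabla Q(\tilde v)^\top(\tilde v-v),\qquad\nabla Q(\tilde v)=M_n\tilde v+\nabla V_n(w)-M_nw.\tag{14}
$$

Below, $\bar E$ denotes an average of $\nabla^2V_n-M_n$ over a segment. By (13) and symmetry, $|y^\top\bar Ey'|\le\kappa\|y\|\|y'\|$ for $y,y'\in T_n$.

(a) Put $y=\Pi(w';\xi)-v$. Adding the two optimality conditions gives $\|y\|^2\le y^\top\bar E(w-w')$, and both $y$ and $w-w'$ lie in $T_n$.

(b) If $|\xi|>\delta_0$, any $C_{R'}\ge R'/\delta_0$ works. Otherwise use (14) with $\tilde v=\Psi\xi$, and write

$$\nabla V_n(w)-M_nw=\bar E\big(w-\Psi x_0(w)\big)+\bar E\Psi x_0(w).$$

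The argument of $\bar E$ in the first term lies in $T_n$, which gives the bound.

(c) The trajectory $\operatorname{ext}v$ is admissible. Let $Q'$ be the objective of the longer QP and $y=\operatorname{ext}v-\Pi(\operatorname{ext}w;\xi)$. Then $\|y\|^2\le\nabla Q'(\operatorname{ext}v)^\top y$ by (14). The truncation of the longer solution is admissible for the shorter QP, so the truncation $y'$ of $y$ satisfies $\nabla Q(v)^\top y'\le0$. The two gradients agree on stages $0,\dots,n-1$, and their remaining blocks are bounded by $C(|x_n(w)|+|x_n(v)|)$. Subtracting proves (c). ∎

**Theorem 2.** Let Assumption 2 hold. For every $R>0$ there are $\delta,C>0$, $\beta\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $w^0$ be an admissible trajectory with $\|w^0\|\le R$ and $\|D^{N-N_0}w^0\|\le\delta$. Then all QPs in (3) are feasible, the plant satisfies the constraints, and

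$$\|w^k\|\le C\beta^k\|w^0\|\qquad\text{for all }k\ge0.$$

Every state that can be steered admissibly to the origin has such an initial plan for all large $N$.

*Proof.* Put $S=\operatorname{ext}\circ D$, $Y_k=\|w^{k+1}-Sw^k\|$ and $\tau_q(w)=\|D^qw\|$.

*Step 1: consecutive plans.* As long as $|x_N^k|\le\delta_0$, the trajectory $Sw^k$ is admissible, so $w^{k+1}$ exists. By (14), $Y_0\le C_0\|w^0\|$, with $C_0$ independent of $R$. Insert $\Pi(Sw^k;x_1^{k+1})$ between $w^{k+2}$ and $Sw^{k+1}$. Lemma 3(a), (5) and Lemma 3(c) give

$$
Y_{k+1}\le\kappa Y_k+C\big(|x_N^k|+|x_N^{k+1}|\big).\tag{15}
$$

For $q<N$, the triangle inequality gives

$$
\tau_q(w^{k+1})\le\tau_{q+1}(w^k)+Z_k,\qquad Z_k:=Y_k+C|x_N^k|.\tag{16}
$$

Set $C_1=1+C_0/(1-\kappa)$, $R'=2C_1R+1$ and $a_k=\max_{j\le k}\|w^j\|$. From now on, constants may depend on $R'$.

*Step 2: decay along the horizon.* Suppose that $\|w^{k+1}\|\le R'$, and write $t_q=\tau_q(w^k)^2$ and $t_q^+=\tau_q(w^{k+1})^2$. For $q\le N-n_0$, apply (5) $q$ times and then Lemma 3(b). Since $|x_q^k|^2\le C(t_q-t_{q+1})$, squaring gives

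$$t_q^+\le\kappa t_q+C_2\big(t_q-t_{q+1}+t_q^+-t_{q+1}^+\big).$$

Choose $\sigma\in(0,1)$ with $C_2(1-\sigma)\le(1-\kappa)/3$. For $p\le N-n_0$ define

$$b_p(w)^2=\sum_{q=0}^p\sigma^{p-q}\tau_q(w)^2,$$

so that $\tau_p(w)\le b_p(w)\le C\|w\|$. Summation by parts gives

$$\sum_{q=0}^p\sigma^{p-q}(t_q-t_{q+1})\le\sigma^pt_0+(1-\sigma)\,b_p(w^k)^2,$$

and likewise for $t^+$. Therefore

$$b_p(w^{k+1})^2\le\frac{1+2\kappa}{2+\kappa}\,b_p(w^k)^2+C\sigma^p(t_0+t_0^+).$$

Hence there is $\theta\in(\kappa,1)$ such that, as long as $a_k\le R'$,

$$
b_p(w^k)\le\theta^kb_p(w^0)+C\theta^pa_k.\tag{17}
$$

*Step 3: boundedness.* Let $e=b_{N-n_0}(w^0)$, and suppose that $a_0\le R$ and $e\le\delta_1$. By (17) and (15), as long as $a_k\le R'$,

$$
|x_N^k|\le C(\theta^ke+\theta^Na_k),\qquad Z_k\le C_0\kappa^ka_0+C(\theta^ke+\theta^Na_k).\tag{18}
$$

For small $\delta_1$ and large $N$, the first bound is below $\delta_0$, so Step 1 applies.

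Fix an integer $p$. For $k<2p$ and $N$ large in terms of $p$, summing (16) with $q=0$ gives

$$a_{k+1}\le C_1a_0+Ce+\tfrac12a_k.$$

Thus $a_{k+1}\le2(C_1a_0+Ce)\le R'$ if $\delta_1$ is small. By induction, $w^0,\dots,w^{2p}$ exist and $a_{2p}\le R'$. Since $e\le Ca_0$, we also have $a_{2p}\le Ca_0$, with $C$ independent of $p$.

*Step 4: contraction.* Applying (16) $p$ times, and then (17) and (18), yields

$$\|w^{2p}\|\le\tau_p(w^p)+\sum_{k=p}^{2p-1}Z_k\le C(\theta^p+p\theta^N)\,a_0.$$

Choose $p$ and then $N_0$ so that this is at most $a_0/2$. For large $N_0$, (17) also gives

$$b_{N-n_0}(w^{2p})\le\theta^{2p}\delta_1+C\theta^NR'\le\delta_1.$$

The argument can therefore be restarted every $2p$ samples, which proves exponential decay. Finally, the hypotheses give $e^2\le C(\delta^2+\sigma^{N_0}R^2)$, which is at most $\delta_1^2$ for small $\delta$ and large $N_0$. ∎

### D. One Iteration vs. Several Iterations

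We return to the unconstrained setting and consider two variants of (3).

- The *$m$-step scheme* applies $\Pi(\cdot\,;\xi)$ $m\ge2$ times to the old plan, with $\xi$ the new state.
- The *re-simulation scheme* first simulates the old controls from $\xi$, with or without the old feedback gains, and then iterates once. This gives SS and DDP a fully feasible initial guess.

For $\eta\ne0$, put $c_\eta=\frac1m\sum_{r=0}^{m-1}\eta^{-r}$. The $c_\eta$ with $\eta^m=s$ sum to one. Fix $\bar\kappa\in(0,1)$, let $a(\eta)=\operatorname{artanh}(\bar\kappa\eta)$, and define, for the two schemes respectively,

$$
X(s,L)=\sum_{\eta^m=s}c_\eta e^{-a(\eta)L},\qquad X(s,L)=1+\frac{e^{-a(s)L}-1}{s}.\tag{19}
$$

Both functions are analytic for $s$ near the unit circle and all $L\in\mathbb C$, and $X(s,0)=1$.

**Lemma 4.** In each case there are a root of unity $s_0$ and a number $L_0$ with $|\operatorname{Re}L_0|<1/2$ such that $X(s_0,L_0)=0$.

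*Proof.* By Hurwitz's theorem, a zero in this open strip persists under small changes of $s_0$. It therefore suffices to find $s_0$ on the unit circle. We have

$$\operatorname{Im}a(e^{\mathrm i\vartheta})=\tfrac12\arctan\frac{2\bar\kappa\sin\vartheta}{1-\bar\kappa^2},$$

and $\operatorname{Re}a(e^{\mathrm i\vartheta})$ has the sign of $\cos\vartheta$.

Let $\eta=e^{\mathrm i\delta}$ with small $\delta\neq0$. For $m=2$ and $s=\eta^2$, the equation is $e^{2a(\eta)L}=(1+\eta)/(1-\eta)$. For re-simulation and $s=\eta$, it is $e^{-a(\eta)L}=1-\eta$. The solutions form a two-sided arithmetic progression with difference $\pi\mathrm i/a(\eta)$ or $2\pi\mathrm i/a(\eta)$. The real part of this difference is nonzero and tends to zero with $\delta$. Some solution therefore lies in the strip.

For $m\ge3$, take the adjacent roots $\eta_\pm=\exp\big(\mathrm i(\pi/2\mp\pi/m+\delta)\big)$ of $s=\eta_+^m$. For small $\delta\ne0$ we have $s\ne1$, and $X=0$ is equivalent to

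$$
\sum_{\eta^m=s}\frac{e^{-a(\eta)L}}{1-1/\eta}=0.\tag{20}
$$

Put $\Delta=a(\eta_+)-a(\eta_-)$, and choose $\omega$ smooth in $\delta$ with $e^\omega=-(1-1/\eta_-)/(1-1/\eta_+)$. At $\delta=0$ we have $\Delta>0$ and $\operatorname{Re}\omega>0$. Moreover, $\operatorname{Im}\Delta$ has the sign of $\delta$.

The terms for $\eta_\pm$ cancel at $L_q=(\omega+2\pi\mathrm iq)/\Delta$, $q\in\mathbb N$. This point is purely imaginary when

$$\operatorname{Re}\omega\,\operatorname{Re}\Delta+(\operatorname{Im}\omega+2\pi q)\operatorname{Im}\Delta=0.$$

For large $q$, the intermediate value theorem gives solutions $\delta_q<0$ with $\delta_q\to0$. The equation forces $|\delta_q|\ge c/q$, and $\operatorname{Im}L_q\ge cq$.

Every other root satisfies $\operatorname{Im}a(\eta)\le\operatorname{Im}a(\eta_+)-c$ and $|1-1/\eta|\ge c/q$. Set $L=L_q+t$ and divide the sum in (20) by its $\eta_+$ term. For bounded $t$, the result is

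$$1-e^{\Delta t}+O(qe^{-cq}).$$

By Hurwitz's theorem it has a zero $t_q\to0$, so $L_q+t_q$ lies in the strip for large $q$. ∎

**Theorem 3.** Fix $\bar\kappa\in(0,1)$, and fix either the $m$-step scheme with some $m\ge2$ or the re-simulation scheme. There is a problem (1) with single-input bilinear dynamics and strongly convex quadratic costs such that, with the GGN Hessian:

1. Assumption 1 holds, and $\kappa_N\le\bar\kappa$ for every $N$.
2. For all sufficiently large $N$, the equilibrium is unstable under the chosen scheme, for each of MS, SS and DDP.
3. For all sufficiently large $N$, it is locally exponentially stable under (3), and also under MPC with the converged local solution.

*Proof.* *Step 1: a family of problems.* Let $g\in\mathbb R^n$, write $x=(x^1,\dots,x^n)$, and set

$$f(x,u)=\big(u-u\,g^\top x,\ x^1,\dots,x^{n-1}\big),$$

$$
l(x,u)=\frac{|x|^2+u^2}{2(n+1)}+x^1-u,\qquad l_f(x)=\sum_{q=1}^n\frac{n+1-q}{2(n+1)}(x^q)^2+x^1.\tag{21}
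$$

The plan $w^*=0$ is a KKT point whose multipliers all equal the first unit vector. The linearized system is the shift register $x_i^q=u_{i-q}$, with the convention $u_{-q}=x_0^q$. For $y\in T_N$ with controls $\nu_i$, and for $w\in\mathcal W_N$,

$$y^\top M_Nw=\sum_{i<N}\nu_iu_i,\qquad y^\top E_Nw=-\sum_{i<N}\nu_i\sum_{q=1}^ng_q(u_{i-q}+u_{i+q}),$$

where $u_i=0$ for $i\ge N$. So Assumption 1 holds and the Riccati gains vanish at $w^*$. Also, $J_0$ is the Toeplitz matrix with symbol

$$j(\zeta)=\sum_{q=1}^ng_q(\zeta^q+\zeta^{-q}).$$

We will choose $g$ so that $|j|\le\bar\kappa$ on the unit circle. This gives claim 1. Claim 3 then follows from Theorem 1 and Lemma 2, because converged MPC has the closed-loop Jacobian $\Gamma_N(1)$.

*Step 2: the matrices $\Gamma(\eta)$.* For $|\eta|\le1$ and $|s|<1$, define

$$
\varphi_\eta(s)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\big(1-\eta j(e^{\mathrm i\vartheta})\big)\frac{se^{-\mathrm i\vartheta}}{1-se^{-\mathrm i\vartheta}}\,d\vartheta\Big).\tag{22}
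$$

The exponent collects the positive powers in the Fourier series of $\log(1-\eta j)$. Since $j(\zeta)=j(1/\zeta)$, the function $1-\eta j(\zeta)$ is a nonzero multiple of $\varphi_\eta(\zeta)\varphi_\eta(1/\zeta)$. Dividing by $\varphi_\eta(1/\zeta)$ shows that $\varphi_\eta(\zeta)=1+\sum_{q=1}^n\varphi_{\eta,q}\zeta^q$ is a polynomial. It has no zeros in the closed unit disc.

The recursion $u_i=-\sum_q\varphi_{\eta,q}u_{i-q}$ therefore generates a square-summable sequence. By the factorization, this sequence satisfies $u_i=\eta\sum_qg_q(u_{i-q}+u_{i+q})$ for $i\ge0$, which is (9) with parameter $\eta$. Hence $\Gamma(\eta)$ is the companion matrix with

$$\det\big(I-s\Gamma(\eta)\big)=\varphi_\eta(s).$$

*Step 3: the characteristic functions.* Let $0<|s|<1$ and $P_m(t)=\sum_{r=0}^{m-2}t^r$. By (8), the linearized $m$-step scheme is

$$x^+=X_1(\Phi x+v),\qquad v^+=J_0^{m-1}(J\Phi x+J_0v)+P_m(J_0)J\Phi x^+.$$

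Set $(x^+,v^+)=(x,v)/s$ and eliminate $v$, using the partial fraction expansion

$$\frac{P_m(t)+st^{m-1}}{1-st^m}=\sum_{\eta^m=s}\frac{c_\eta\,\eta}{1-\eta t}.$$

By (6), $1/s$ is a closed-loop eigenvalue whenever it is an eigenvalue of $\sum_{\eta^m=s}c_\eta\Gamma_N(\eta)$.

Because the gains vanish at $w^*$, either form of re-simulation replaces $\Phi x+v$ by $\Phi x^++v$ to first order. Then $v^+=J\Phi x^++J_0v$, and the corresponding matrix is $\Gamma_N(0)+(\Gamma_N(s)-\Gamma_N(0))/s$.

The polynomial $\det(I-s\Gamma)$ depends affinely on a companion matrix $\Gamma$. As $N\to\infty$, the two determinants thus converge locally uniformly to

$$
\chi(s)=\sum_{\eta^m=s}c_\eta\varphi_\eta(s)\qquad\text{and}\qquad\chi(s)=1+\frac{\varphi_s(s)-1}{s}.\tag{23}
$$

By Hurwitz's theorem, claim 2 follows if $\chi$ has an isolated zero with $0<|s|<1$.

*Step 4: choice of the symbol.* Formulas (22) and (23) also make sense for the step function $j(e^{\mathrm i\vartheta})=\bar\kappa\operatorname{sign}\cos(d\vartheta)$, $d\in\mathbb N$. In that case $\log(1-\eta j)$ equals a constant minus $a(\eta)\operatorname{sign}\cos(d\vartheta)$. Its Fourier series gives

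$$\varphi_\eta(s)=e^{-a(\eta)L(s^d)},\qquad L(\zeta)=\tfrac2\pi\arctan\zeta,$$

and so $\chi(s)=X(s,L(s^d))$. The function $L$ maps the unit disc conformally onto the strip $|\operatorname{Re}L|<1/2$.

Take $s_0$ and $L_0$ from Lemma 4. Since $X(s_0,0)=1$, we have $L_0\ne0$, so $L_0=L(e^{t_0})$ for some $t_0$ with $\operatorname{Re}t_0<0$. Let $d\to\infty$ through integers with $s_0^d=1$. Then

$$\chi(s_0e^{t/d})\to X\big(s_0,L(e^t)\big)$$

locally uniformly for $\operatorname{Re}t<0$, and the limit has an isolated zero at $t_0$. For some $d$, the function $\chi$ therefore has an isolated zero in the punctured unit disc.

Fix this $d$ and replace the step function by its Fejér means. These are real even trigonometric polynomials with mean zero. They are bounded by $\bar\kappa$ and converge almost everywhere. By dominated convergence in (22), their functions $\chi$ converge locally uniformly. A Fejér mean of sufficiently high order thus retains an isolated zero, and its coefficients define $g$. ∎

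## IV. Further Remarks & Discussion

### A. Why One Iteration Is Special

A closed-loop mode $z^k$ of (3) sees the weight $M+E/z$. For $|z|\ge1$ and $\kappa<1$, the two inequalities in (4) make the real part of this weight positive definite on $T_\infty$, and Bellman's principle then yields a stable feedback. With $m$ iterations, the mode sees an affine combination of $m$ such feedbacks. Each of them is stable, but their combination need not be.

### B. Regularization

Suppose that Assumption 1 holds and that the Hessian of the Lagrangian is uniformly positive definite on $T_N$, as in [14]. Add a fixed Levenberg-Marquardt term so large that $E_N\preceq0$. Then $\kappa_N\le1-c$. By Theorem 1, one regularized iteration per sample locally stabilizes every such problem on sufficiently long horizons, at the given sampling time.

### C. Projected Gradient Methods

Let $A$ be Schur stable and $\mathcal Z=\mathbb R^{n_x}\times U$, with $U$ closed and convex and zero in its interior. Let the costs be positive definite quadratic forms. The Hessian of the condensed cost $\tilde V(u;x_0)$ then lies between $cI$ and $\bar CI$ for all $N$. Fix $0<\alpha<2/\bar C$, solve $P-A^\top PA=\epsilon I$, and define $M$ by

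$$w_i^\top Mw_i=|u_i|^2/\alpha+x_i^\top Px_i-(Ax_i+Bu_i)^\top P(Ax_i+Bu_i).$$

For small $\epsilon>0$ we have $M\succ0$. The state terms telescope along trajectories, so (13) holds and (3) becomes

$$u^{k+1}=\operatorname{proj}_{U^N}\big(u^k-\alpha\nabla_u\tilde V(u^k;x_0^k)\big).$$

By Theorem 2, one projected gradient step per sample is semiglobally stabilizing on long horizons. Unlike in [8], the gradient is evaluated at the *previous* plant state. Using the new state would be re-simulation.

### D. Limitations

The required horizon depends on the problem, and stability in the borderline case $\kappa=1$ is not decided. For nonlinear dynamics, Theorem 1 gives no bound on the region of attraction. We do not bound the state dimension of the examples in Theorem 3, and we do not claim that their behaviour is typical. Shifted schemes are not covered.

## V. Illustrative Example

Take (21) with $n=1$ and $g=\gamma>0$, so that $f(x,u)=u-\gamma ux$. The linearized closed loop is

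$$x^+=u_0,\qquad u_i^+=\gamma(u_{i-1}+u_{i+1}),\qquad u_{-1}=x,\quad u_N=0.$$

The offline rate is $\kappa_N=2\gamma\cos(\pi/(N+1))$, with limit $\kappa=2\gamma$. Equation (12) reduces to $(1-\gamma)z^2=\gamma$, and Theorem 1 gives

$$\rho=\begin{cases}\sqrt{\kappa/(2-\kappa)},&0<\kappa<1,\\ \kappa,&\kappa\ge1.\end{cases}$$

For $0<\kappa<1$, the coupling with the plant slows convergence. For example, $\kappa=1/5$ gives $\rho=1/3$. Nevertheless, $\rho$ reaches one exactly when $\kappa$ does.

## VI. Conclusions and Outlook

Under Assumption 1 and on long horizons, the matrix inequalities that determine the offline rate of MS, SS and DDP also give the threshold for local stability of the unshifted real-time iteration. For constrained linear systems, a uniform version of these inequalities gives semiglobal stability. No positive bound on the offline rate alone gives the same guarantee for a fixed number $m\ge2$ of iterations or for re-simulated initial guesses.

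It remains open whether a terminal cost can remove the long-horizon requirement, and whether Theorem 2 extends to DDP with nonlinear dynamics on finite horizons.

## References

[1] K. Baumgärtner, F. Messerer and M. Diehl, "Local convergence behaviour of generalized Gauss-Newton multiple shooting, single shooting and differential dynamic programming," arXiv:2301.04047, 2023.

[2] M. Diehl, H. G. Bock and J. P. Schlöder, "A real-time iteration scheme for nonlinear optimization in optimal feedback control," *SIAM J. Control Optim.*, vol. 43, 2005.

[3] Y. Tassa, T. Erez and E. Todorov, "Synthesis and stabilization of complex behaviors through online trajectory optimization," in *Proc. IEEE/RSJ IROS*, 2012.

[4] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock and J. P. Schlöder, "Nominal stability of real-time iteration scheme for nonlinear model predictive control," *IEE Proc. Control Theory Appl.*, vol. 152, 2005.

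[5] M. Diehl, R. Findeisen and F. Allgöwer, "A stabilizing real-time implementation of nonlinear model predictive control," in *Real-Time PDE-Constrained Optimization*, SIAM, 2007.

[6] A. Zanelli, Q. Tran-Dinh and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 2021.

[7] D. Liao-McPherson, M. M. Nicotra and I. Kolmanovsky, "Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction," *Automatica*, vol. 117, 2020.

[8] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[9] K. Graichen and A. Kugi, "Stability and incremental improvement of suboptimal MPC without terminal constraints," *IEEE Trans. Autom. Control*, vol. 55, 2010.

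[10] P. O. M. Scokaert, D. Q. Mayne and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[11] S. Na and M. Anitescu, "Superconvergence of online optimization for model predictive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] F. Messerer, K. Baumgärtner and M. Diehl, "Survey of sequential convex programming and generalized Gauss-Newton methods," *ESAIM: Proc. Surveys*, vol. 71, 2021.

[13] L. Grüne, "Economic receding horizon control without terminal constraints," *Automatica*, vol. 49, 2013.

[14] S. Na and M. Anitescu, "Exponential decay in the sensitivity analysis of nonlinear dynamic programming," *SIAM J. Optim.*, vol. 30, 2020.
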